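\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Op}{\mathrm{Op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\vac}{|0\rangle}
\newcommand{\wm}{w_{\mathrm{mid}}}

\begin{document}
\title{Sharp Smoothness Limits for the\\ Quantum Extended Kalman Filter}
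\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum extended Kalman filter (quantum EKF) evaluates a nonlinear drift at commuting estimates of non-commuting observables. A classical filter with the same coefficients, if it satisfies a global dissipation inequality, has mean square error $O(\hbar)$ and keeps lock for a time exponential in $1/\hbar$.

We determine how much of this survives for damped bosonic modes under homodyne detection. The Hamiltonian is quadratic plus a Weyl ordered term which is bounded in $\mathcal{C}^s$, $s\ge3$, involves $r$ conjugate pairs of quadratures, and has compact support in those pairs. Put $\beta=2s-r-1$. If $\beta\ge0$, the classical dissipation inequality gives mean square error $O(\hbar+\hbar^\beta)$ and probability $O(T\hbar^\beta)$ of losing lock by time $T\ge1$.

Two families of examples show that, in the worst case over this class, no filter improves either order, not even the stochastic master equation. Each conjugate pair therefore costs half a derivative. For $\beta<0$ we construct one Hamiltonian, arbitrarily small in $\mathcal{C}^s$, for which no filter has vanishing error as $\hbar\to0$.
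\end{abstract}

\section{Introduction}

The optimal estimate of a continuously measured quantum system is given by the stochastic master equation (SME) \cite{BHJ}, which is expensive to solve for more than a few modes. Emzir, Woolley and Petersen \cite{EWP} proposed the quantum EKF as a substitute. It is built from a drift, a measurement function and three covariance matrices, and it runs like a classical EKF.

The convergence theorem of \cite{EWP} leaves two questions. Its error bound holds up to the Markov time at which the error leaves a given region, and that time is not estimated. It also assumes a Taylor remainder bound for operators (Assumption AI there), which is hard to check. As recalled in \cite{EWP}, a $\mathcal{C}^2$ function of one self adjoint operator is operator differentiable. One may therefore hope that a $\mathcal{C}^2$ drift and a classical stability condition give the classical conclusions, namely an error proportional to the noise \cite{Reif} and exponential concentration \cite{DKT}.

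In this article we show that this hope is false, and we find what replaces it. We consider $n$ damped modes, each subject to homodyne detection of its position. Here $\hbar$ is the ratio of the vacuum noise to the squared length scale of the nonlinearity. The non-quadratic part of the Hamiltonian is Weyl ordered, lies in a ball of $\mathcal{C}^s$ with $s\ge3$, and involves $r$ conjugate pairs, in which it has compact support. The governing exponent is
\begin{equation}
\beta=2s-r-1 .
\end{equation}
For $\beta\ge0$, small $\hbar$ and $T\ge1$, the worst case orders are
\[
\text{mean square error}\asymp\hbar+\hbar^{\beta},\qquad
\PP(\text{lock is lost by time }T)\asymp\min(1,T\hbar^{\beta}).
\]
The upper bounds (Theorem \ref{thm:upper}) hold for filters of EKF form that satisfy a global classical dissipation inequality. The lower bounds (Theorem \ref{thm:lower}) hold for every filter of the homodyne record, on $\hbar$-dependent examples for which the quantum EKF satisfies that inequality.

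The classical error $O(\hbar)$ is thus guaranteed exactly when $s\ge1+r/2$, and a vanishing error exactly when $s>(r+1)/2$. No bound on finitely many derivatives guarantees an exponential lock time. With five modes, an arbitrarily small $\mathcal{C}^2$ perturbation of a stable linear drift can already force an error of order one on every filter. For $3\le s<(r+1)/2$ the example can be chosen independent of $\hbar$ (Theorem \ref{thm:single}).

The mechanism is as follows. A Hamiltonian oscillating on the scale $\hbar$ moves amplitude across a distance of order one in phase space. In a $\mathcal{C}^s$ ball its size is at most $\hbar^s$, so its classical effect is negligible. However, it can couple the vacuum to $\hbar^{-r}$ coherent states at once, and damping turns each coupling into jumps at rate $\hbar^{2s-1}$. The main difficulty in the upper bound is that the quantized force can be large in operator norm while the jumps are still rare. We deal with it by adding a corrector to the Lyapunov operator of \cite{EWP}.

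Power law reflection from non-smooth potentials is well known in scattering theory \cite{Berry}, and the case $r=0$ is a relative of it. It is also known that the smoothness needed for a Weyl operator to be bounded grows with the dimension \cite{Bou}. For open systems, the closest results we know compare Lindblad and Fokker--Planck evolutions for smooth symbols \cite{HRR,GZ}. They use stronger norms than ours, allow weak noise, and do not treat filtering. The bound of \cite{HRR} depends on $2n+4$ derivatives of the Hamiltonian, and our examples show that linear growth of this number with $n$ is unavoidable. Exact finite filters for special nonlinear Hamiltonians are studied in \cite{Em}. We know of no earlier sharp relation between smoothness and the error or lock time of a quantum filter.

Section 2 contains the model and three operator estimates. Section 3 gives the lower bound criterion and the convergence analysis. Section 4 constructs the examples, and Section 5 concludes.

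\subsection{Notation}
We write $M=\hbar^{-1/2}$ and always take $M$ large. The constants $C,c>0$ do not depend on $\hbar$, on time, or on the particular Hamiltonian and filter within the stated classes. The symbol $O(M^{-\infty})$ means smaller than every power of $M$. The physical state is $\PP$, the physical expectation over records is $\E$, and the measurement algebra is $\mathscr{Y}_t$. We often identify an operator with its Weyl symbol. Then $\|\cdot\|$ is the operator norm, $\|\cdot\|_\infty$ is the supremum of the symbol, and products are operator products.

\section{Preliminary}

Let $\bx=(q_1,\dots,q_n,p_1,\dots,p_n)^\top$ satisfy $[x_j,x_k]=i\hbar\Sigma_{jk}$, with $\Sigma$ the standard symplectic matrix. The system has parameters
\[
\mathbb{S}=\mathbf{I},\qquad \mathbb{L}_k=a_k=\frac{q_k+ip_k}{\sqrt{2\hbar}},\qquad \mathbb{H}=\Op_\hbar(H_2+W),
\]
where $\Op_\hbar$ is Weyl quantization and $H_2$ is a fixed real quadratic form. The system and the field start in the vacuum. The drift of $\bx_t$ has the symbol
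\[
f(z)=-z/2+\Sigma\nabla(H_2+W)(z).
\]
As in the first example of \cite{EWP}, the measurement is
\[
d\mathbf{y}_t=\bH\bx_t\,dt+\sqrt\hbar\,(d\mathbf{A}_t+d\mathbf{A}_t^*),\qquad \bH=\sqrt2\,[\,\mathbf{I}\ \ 0\,].
\]

\begin{definition}
Let $\mathcal{I}$ be a set of quadratures containing exactly $r$ pairs $(q_k,p_k)$, and let $z'\in\mathbb{R}^{2r}$ collect these pairs. For $s\ge3$ and $\eta>0$, the class $\mathscr{W}=\mathscr{W}(s,\mathcal{I},\eta)$ consists of the real functions $W$ of the quadratures in $\mathcal{I}$ that have H\"older norm $\|W\|_{\mathcal{C}^s}\le\eta$ and vanish for $|z'|\ge1$. The last condition is empty when $r=0$.
\end{definition}

In the proofs we use $\bX=M\bx$ and $Y=M\mathbf{y}$, for which Planck's constant is one. The quantization is then denoted by $\Op$, and the Hamiltonian is $H=H_2+w$ with $w(z)=M^2W(z/M)$. We put $N=\sum_ka_k^*a_k$ and
\[
\cL B=i[H,B]+\sum_k a_k^*Ba_k-\tfrac12(NB+BN),\qquad g=M^{r+2-2s}.
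\]
Note that $\hbar^\beta=g^2/M^2$.

We represent the joint state of system and field by the linear filter \cite{BaH},
\[
d\psi_t=(-iH-N/2)\psi_t\,dt+\sum_ka_k\psi_t\,dY_k,\qquad \psi_t=U_{t,u}\psi_u .
\]
Here $Y$ is a Wiener process under $\E_0$, the physical law of the record has density $\|\psi_t\|^2$, and $\psi_t/\|\psi_t\|$ is the conditional state. We write $\|\psi\|_2^2=\E_0\|\psi\|^2$. All our Hamiltonians differ from a quadratic one by a bounded operator with bounded first and second commutators with $\bX$. The Dyson series around the Gaussian evolution therefore propagates the second moments needed for It\^o's formula. When the perturbation has bounded frequencies, it propagates exponential moments as well.

Translation of a symbol is a unitary conjugation of the operator. Hence Bernstein's inequalities hold in the operator norm, and each $\partial_k$ is a commutator with a quadrature. Let $\Delta_j$, $j\ge0$, be a Littlewood--Paley decomposition of symbols. The block $\Delta_0$ keeps the frequencies $|\xi|\le2$, and $\Delta_j$ keeps $2^{j-1}\le|\xi|\le2^{j+1}$ for $j\ge1$. We put $w_j=\Delta_jw$.

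Let $|z\rangle$ be the coherent state centred at $z$, and let $\cV$ be the isometry $(\cV\psi)(z)=(2\pi)^{-n/2}\langle z|\psi\rangle$. If all derivatives of positive order of a symbol $S$ are bounded, then
\begin{equation}\label{eq:V}
\|\cV\,\Op(S)-S\,\cV\|\le C,
\end{equation}
where $S$ acts by multiplication and $C$ depends on finitely many of those bounds. Indeed, $\cV^*S\cV-\Op(S)$ has a symbol that is bounded with all its derivatives, so it is bounded by the Calder\'on--Vaillancourt theorem \cite{Zw}. Also $[S,\cV\cV^*]$ is bounded by Schur's test, because the kernel of $\cV\cV^*$ has Gaussian decay.

The first estimate below is of the kind studied in \cite{Bou}. The second adapts Peller's Besov criterion for operator Lipschitz functions \cite{Pel}. We prove the forms that we need.

\begin{proposition}\label{prp:norm}
For $W\in\mathscr{W}$, $j\ge1$ and bounded $B$,
\begin{align}
\|w_j\|&\le CM^{2-s}2^{-js}\min(2^j,M)^r,\label{eq:wj}\\
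\|[\partial_kw_0,B]\|&\le C\|\nabla B\|.\label{eq:lip}
\end{align}
In particular,
\begin{equation}\label{eq:sums}
\|w_j\|\le Cg(M2^{-j})^s,\quad \sum_{j\ge1}\|w_j\|\le C(M^{-1/2}+g),\quad \sum_{j\ge1}2^{-j}\|w_j\|\le C(1+g/M).
\end{equation}
\end{proposition}

\begin{proof}
The unpaired quadratures of $\mathcal{I}$ commute with all of $\mathcal{I}$, so we may freeze them and work in $\mathbb{R}^{2r}$. There the Hilbert--Schmidt norm is a multiple of the $L^2$ norm of the symbol.

Let $S$ have frequencies at most $R$, where $R\ge1$. Split it by a smooth partition of unity into pieces $S_m$ supported within $CR$ of $Rm$, $m\in\mathbb{Z}^{2r}$. Each piece has Hilbert--Schmidt norm at most $CR^r\|S\|_\infty$. This bound survives multiplication on either side by a fixed power of $X_k/R-m_k$, which acts on symbols as $(z_k\pm\frac i2(\Sigma\partial)_k)/R-m_k$. Choosing $k$ to maximize $|m_k-m_k'|$, we get for every $D$
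\[
\|S_m^*S_{m'}\|+\|S_mS_{m'}^*\|\le C_DR^{2r}\|S\|_\infty^2(1+|m-m'|)^{-D}.
\]
The Cotlar--Stein lemma \cite{Zw} gives
\begin{equation}\label{eq:band}
\|S\|\le CR^r\|S\|_\infty .
\end{equation}

The Taylor remainder of $w$ at displacement $y$ is at most $CM^{2-s}|y|^s$, and it is supported in two balls of radius $M$ in $z'$. The kernel of $\Delta_j$ annihilates polynomials. Thus $\|w_j\|_\infty\le CM^{2-s}2^{-js}$, and the $L^2$ norm of $w_j$ in $z'$ is at most $CM^{2-s+r}2^{-js}$. With \eqref{eq:band} this proves \eqref{eq:wj}. Summing, and using $s\ge3$, gives \eqref{eq:sums}.

For \eqref{eq:lip}, write $\partial_kw_0=\sum_\rho S_\rho$ over dyadic $\rho\in[1/M,1]$, where $S_\rho$ has frequencies at most $2\rho$. By \eqref{eq:band} the pieces satisfy $\|S_\rho\|\le CM^{2-s}\rho^{1-s}$. Split $B=B'+B''$ smoothly at frequency $1/\rho$, so that $\|B''\|\le C\rho\|\nabla B\|$ and $\|\nabla B'\|\le C\|\nabla B\|$. The Weyl relations give
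\[
[S_\rho,B']=\sum_{|\alpha|\ge1}\frac{(-i)^{|\alpha|}}{\alpha!}(\partial^\alpha B')\big((\Sigma\partial)^\alpha S_\rho\big).
\]
This is immediate for exponentials, and extends to bounded operators with bounded frequencies by bounded strong approximation. By Bernstein's inequalities, the term with index $\alpha$ has norm at most $C^{|\alpha|}\rho\|S_\rho\|\|\nabla B\|/\alpha!$. Therefore $\|[S_\rho,B]\|\le C(M\rho)^{2-s}\|\nabla B\|$, and the sum over $\rho$ is bounded.
\end{proof}

Let $\cL_0$ be the generator with Hamiltonian $H_2+w_0$, and let $\cT_t$ be its semigroup. Define
\[
\cR B=\int_0^1\cT_tB\,dt,\qquad\text{so that}\qquad \cL_0\cR B=\cT_1B-B .
\]
For positive weights $\mu_j$ put $\|B\|_\mu=\sum_j\mu_j\|\Delta_jB\|$. We write $\|B\|_{(m)}$ when $\mu_j=\max(M2^{-j},1)^m$.

The next proposition says that damping gains two derivatives in operator norm. Its proof combines the Bakry--\'Emery gradient argument \cite{BGL} with the dyadic method for transport--diffusion equations \cite{BCD}.

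\begin{proposition}\label{prp:smooth}
Suppose that $D^{-1}\le\mu_{j+1}/\mu_j\le D$ and $\sum_j\|\Delta_jB\|<\infty$. For every $m\ge0$,
\begin{equation}\label{eq:smooth}
\|\cR B\|_{4^j\mu}+\|\cT_1B\|_{4^{jm}\mu}\le C_{D,m}\|B\|_\mu .
\end{equation}
In particular,
\begin{equation}\label{eq:smooth2}
\|\cR B\|_{(m)}\le C\min\big(\|B\|_{(m)},\,M^{-2}\|B\|_{(m+2)}\big),\qquad \|\cT_1B\|\le CM^{-m}\|B\|_{(m)} .
\end{equation}
\end{proposition}

\begin{proof}
By summation we may assume that $B$ is self adjoint with bounded frequencies. We have $[\partial_k,\cL_0]B=-\frac12\partial_kB+i[\partial_k(H_2+w_0),B]$, so \eqref{eq:lip} gives
\begin{equation}\label{eq:comm}
\|[\partial_k,\cL_0]B\|\le C\|\nabla B\| .
\end{equation}
Put $Z_u=[a_k,\cT_{t-u}B]$. Differentiating $\cT_u((\cT_{t-u}B)^2)$ in $u$ shows that $\int_0^t\cT_u(Z_u^*Z_u)\,du\le\|B\|^2$. By the Kadison--Schwarz inequality, the mean of $\cT_uZ_u$ over $[0,t]$ has norm at most $t^{-1/2}\|B\|$. By \eqref{eq:comm} and Duhamel's formula, $\|Z_0-\cT_uZ_u\|\le C\int_0^t\|\nabla\cT_vB\|\,dv$. The commutators $Z_0$ and their adjoints determine $\nabla\cT_tB$. Gronwall's inequality now gives
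\begin{equation}\label{eq:grad}
\|\nabla\cT_tB\|\le Ct^{-1/2}\|B\|,\qquad 0<t\le1 .
\end{equation}

By \eqref{eq:comm}, the commutator of $\cL_0$ with translation by $y$, applied to $B$, has norm at most $C|y|\|\nabla B\|$. Moreover $\cL_0$ moves frequencies by at most $2$. Integrating against the kernel of $\Delta_j$, we obtain
\[
\|[\Delta_j,\cL_0]B\|\le C\sum_{|i-j|\le3}\|\Delta_iB\| .
\]
Let $b_j(t)=\|\Delta_j\cT_tB\|$, and let a tilde denote the sum over indices within $4$ of $j$. Duhamel's formula gives $b_j(t)\le b_j(0)+C\int_0^t\tilde b_j$. Iterating this inequality yields
\begin{equation}\label{eq:gron}
\|\cT_tB\|_\mu\le C_D\|B\|_\mu,\qquad 0\le t\le1 .
\end{equation}

Fix $L>1$ and put $t_j=L4^{-j}$. For $t_j\le t\le1$, apply Duhamel's formula to $(\Delta_{j-1}+\Delta_j+\Delta_{j+1})\cT_uB$ on $[t-t_j,t]$, and then apply $\Delta_j$. Since $\|\Delta_jB'\|\le C2^{-j}\|\nabla B'\|$ for $j\ge1$, inequality \eqref{eq:grad} gives
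\[
b_j(t)\le CL^{-1/2}\tilde b_j(t-t_j)+C\int_{t-t_j}^t\tilde b_j .
\]
Hence $I_j=\int_0^1b_j$ satisfies $I_j\le t_jb_j(0)+C(L^{-1/2}+t_j)\tilde I_j$ for every $j$. Multiply by $4^j\mu_j$ and sum. All the sums are finite by \eqref{eq:gron}. For $L$ large, the term with $L^{-1/2}$ is absorbed on the left, and \eqref{eq:gron} bounds the others. Thus
\[
\int_0^1\|\cT_tB\|_{4^j\mu}\,dt\le C_D\|B\|_\mu ,
\]
which bounds $\cR B$. Together with \eqref{eq:gron}, it also shows that $\cT_t$ gains the factor $4^j$ for each fixed $t>0$. Iteration bounds $\cT_1B$. Finally, \eqref{eq:smooth2} follows from $2^{-j}\le M^{-1}\max(M2^{-j},1)$.
\end{proof}

We compare two evolutions through their overlap, as in \cite{BHS}, with a corrector inserted. Primes refer to a second Hamiltonian $H'$.

\begin{proposition}\label{prp:compare}
Let $H=H'+h$ with $h$ bounded. Suppose that a bounded self adjoint $\Theta$ satisfies $\|\cL'\Theta-h\|+\|\Theta\|\|h\|\le\Gamma$. Then
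\begin{equation}\label{eq:overlap}
\big\|\E_0[U_{t,0}'^{\,*}U_{t,0}]-1\big\|\le2\|\Theta\|+t\Gamma .
\end{equation}
If $\psi_0=\psi_0'$ is a unit vector, then for every stopping time $\sigma\le T$,
\begin{equation}\label{eq:distance}
\|\psi_\sigma-\psi'_\sigma\|_2^2\le4\|\Theta\|^2+4T\Gamma .
\end{equation}
\end{proposition}

\begin{proof}
By It\^o's formula, $\langle\psi_t',B\psi_t\rangle$ has drift $\langle\psi_t',(\cL'B-iBh)\psi_t\rangle$. For $B=1+i\Theta$, the operator in this drift is $i(\cL'\Theta-h)+\Theta h$, of norm at most $\Gamma$. This proves \eqref{eq:overlap}. Next let $D=\|\psi_\sigma-\psi_\sigma'\|_2$. Since $\mathrm{Re}\langle\psi',i\Theta\psi'\rangle=0$, optional stopping gives $1-D^2/2+\|\Theta\|D\ge1-T\Gamma$, which implies \eqref{eq:distance}.
\end{proof}

\section{Main Statement}

\subsection{A lower bound for every filter}

A \emph{filter} is any progressively measurable function $\hat\bx_t\in\mathbb{R}^{2n}$ of the record. It may depend on $W$ and $\hbar$, so the SME is included. With $\tilde\bx_t=\bx_t-\hat\bx_t$, we define the mean square error and the time at which lock is lost by
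\[
\cE_t=\PP(\tilde\bx_t^\top\tilde\bx_t),\qquad
\tau_\epsilon=\inf\Big\{t:\ \max_k\PP\big(|\tilde x_{k,t}|\ge\epsilon\,\big|\,\mathscr{Y}_t\big)\ge\epsilon\Big\}.
\]
The first time that the conditional mean square error reaches $\epsilon^3$ is at most $\tau_\epsilon$. The next theorem therefore also limits a Markov time defined, as in \cite{EWP}, through the quadratic error.

\begin{theorem}\label{thm:lower}
Let $H_2=0$, $s\ge3$ and $\eta>0$. Suppose that $\mathcal{I}$ contains a position and a momentum, which is automatic if $r\ge1$. There are $c,\epsilon_0>0$ such that, for every small $\hbar$, some smooth $W\in\mathscr{W}$ forces every filter to satisfy
\[
\cE_1\ge c\big(\hbar+\min(1,\hbar^\beta)\big),\qquad
\PP(\tau_\epsilon\le T)\ge c\min(1,T\hbar^\beta)
\]
for all $T\ge1$ and $0<\epsilon\le\epsilon_0$.
\end{theorem}

We reduce the theorem to a criterion, which is verified in Section 4. Fix $q_k,p_l\in\mathcal{I}$ and put
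\[
\mathscr{O}=\{z=(q,p):\ |z|\le3/2,\ |q_k|\ge1/2,\ |p_l|\ge1/2\}.
\]
Call a unit vector \emph{distant} if it is a combination of $O(M^{2n})$ coherent states centred in $M\mathscr{O}$, with coefficients of modulus at most $2$. Call an operator \emph{real} if it preserves real wave functions of $q$. If a real symbol $h$ is odd in $p$, then the operator $ih$ is real.

\begin{lemma}\label{lem:crit}
For each $C_1$ there are $c_0,c,\epsilon_0\in(0,1)$, depending only on $n,s,C_1$, with the following property. Let the scaled Hamiltonian be a bounded $h$ such that $ih$ is real and
\[
h\vac=i\omega v+O(M^{-\infty}),\qquad \|h\|_{(2s+1)}\le C_1\omega,\qquad M^{1-2s}\le\omega\le\sqrt{c_0}\,M,
\]
where $v$ is distant. Put $\Gamma=\omega^2/M^2$. Then, for large $M$, every filter has $\cE_1\ge c\Gamma$ and $\PP(\tau_{\epsilon_0}\le T)\ge c\min(1,T\Gamma)$ for all $T\ge1$.
\end{lemma}

\begin{proof}
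Primes refer to pure loss, $H'=0$. Apply \eqref{eq:smooth2} to this generator and take $\Theta=-\cR h$. Then $\|\Theta\|\le C\omega/M^2$ and $\|\cL'\Theta-h\|\le C\omega M^{-2s-1}\le C\Gamma$. So Proposition \ref{prp:compare} holds with $C\Gamma$ in place of $\Gamma$. Throughout the proof, $m$ is an integer with $1\le m\le c_0/\Gamma$, and $I=[m-1,m-\frac12]$.

\emph{Evolution before the first emission.} Let $\Lambda=-ih-N/2$ and $\phi_u=e^{u\Lambda}\vac$. This semigroup is contractive, and $\int_0^\infty\langle\phi_u,N\phi_u\rangle\,du\le1$. Let $v'$ be the projection of $v$ on $M^2/8\le N\le3M^2/2$. Poisson tail bounds give $(1+N)(v-v')=O(M^{-\infty})$. The vector $\phi^\circ=\vac+2\omega N^{-1}v'$ satisfies
\[
\Lambda\phi^\circ=-2i\omega hN^{-1}v'+O(M^{-\infty})=O(\Gamma).
\]
For $u\le m$ it follows that
\[
\|\phi_u-\vac\|\le2\|\phi^\circ-\vac\|+u\|\Lambda\phi^\circ\|\le C(M^{-1}+c_0).
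\]
Duhamel's formula also gives
\[
|\langle v',\phi_u\rangle|\le\|h\|\int_0^u\|e^{-tN/2}v'\|\,dt\le C\omega/M^2 .
\]
Integrating $\frac d{du}\langle v',\phi_u\rangle=-i\langle v',h\phi_u\rangle-\frac12\langle Nv',\phi_u\rangle$ over $I$, we obtain
\begin{equation}\label{eq:flux}
\int_I\langle Nv,\phi_u\rangle\,du=\omega\big(1+O(M^{-1}+c_0)\big).
\end{equation}

\emph{A test vector.} Grouping the Wiener chaos expansion by its earliest time gives
\[
\psi_m=\phi_m+\sum_j\int_0^mU_{m,u}a_j\phi_u\,dY_j(u),
\]
with backward It\^o integrals. Define in the same way
\[
\Xi_m=\sum_j\int_IU'_{m,u}a_jv\,dY_j(u).
\]
By the It\^o isometry, $\|\Xi_m\|_2^2=\frac12\langle v,Nv\rangle\le M^2$ and
\[
\E_0\langle\Xi_m,\psi_m\rangle=\sum_j\int_I\big\langle a_jv,\ \E_0[U_{m,u}'^{\,*}U_{m,u}]\,a_j\phi_u\big\rangle\,du .
\]
By \eqref{eq:overlap} and the Cauchy--Schwarz inequality, this differs from \eqref{eq:flux} by at most $C(\omega/M^2+\Gamma)M\le C\omega(M^{-1}+\sqrt{c_0})$. We fix $c_0$ so small that, for large $M$,
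\begin{equation}\label{eq:test}
|\E_0\langle\Xi_m,\psi_m\rangle|\ge\omega/2 .
\end{equation}

\emph{The record detects the jump.} Let $\mathcal{A}_m$ be the event $|Y_k(m)-Y_k(m-\frac12)|\ge M/10$. Let $\sigma$ be the first positive integer at which such an event occurs, and let $\Pi$ be the projection on $|p_l|\ge1/4$.

Under pure loss, a coherent state $|\zeta\rangle$ remains coherent with centre $e^{-t/2}\zeta$, and the record is a Wiener process with drift $e^{-t/2}\bH\zeta$. Suppose that it starts at a time in $I$ with $\zeta\in M\mathscr{O}$. Then the mean of the increment in $\mathcal{A}_m$ exceeds $M/5$ in modulus, and the mean of $p_l$ at time $m$ exceeds $0.3$ in modulus. So $1_{\mathcal{A}_m}\Pi$ fixes the evolved vector up to $O(M^{-\infty})$.

Now $a_jv$ is a combination of such states with polynomially bounded coefficients, and $1_{\mathcal{A}_m}\Pi$ passes inside the backward integral over $I$. Also, under $\E_0$ the vector $\Xi_m$ is independent of the earlier events. Their union has Wiener probability $O(M^{-\infty})$, since $m\le M^{4s}$. Hence $\|\Xi_m-1_{\{\sigma=m\}}\Pi\,\Xi_m\|_2=O(M^{-\infty})$. With $\pi_m=\PP(|p_{l,m}|\ge1/4\mid\mathscr{Y}_m)$, inequality \eqref{eq:test} gives
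\begin{equation}\label{eq:mass}
\E[1_{\{\sigma=m\}}\pi_m]=\|1_{\{\sigma=m\}}\Pi\psi_m\|_2^2\ge\Gamma/9 .
\end{equation}

\emph{The record does not reveal the sign of the momentum.} The operators $ih$, $N$ and $a_j$ are real, so $\psi_t$ is a real wave function. The conditional law of $p_l$ is therefore even. Whatever the estimate is,
\begin{equation}\label{eq:even}
\PP\big(|p_{l,m}-\hat p_{l,m}|\ge1/4\,\big|\,\mathscr{Y}_m\big)\ge\pi_m/2 .
\end{equation}
Taking $m=1$ gives $\cE_1\ge\Gamma/288$.

Next put $T'=\lfloor\min(T,c_0/\Gamma)\rfloor\ge1$. Since $\psi_t'=\vac$, inequality \eqref{eq:distance} gives $\PP(\sigma\le T')\le C_2T'\Gamma$. Summing \eqref{eq:mass} over $m\le T'$, we find
\[
\PP(\sigma\le T',\ \pi_\sigma\ge2\epsilon_0)\ge(1/9-2\epsilon_0C_2)\,T'\Gamma .
\]
Take $\epsilon_0=\min(1/4,1/(36C_2))$. By \eqref{eq:even}, $\tau_{\epsilon_0}\le T$ on this event, which completes the proof.
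\end{proof}

\subsection{Convergence analysis}

We now consider filters of the form used in \cite{EWP},
\begin{equation}\label{eq:filter}
d\hat\bx_t=f(\hat\bx_t)\,dt+\bK_t(d\mathbf{y}_t-\bH\hat\bx_t\,dt),\qquad \hat\bx_0=0 .
\end{equation}
For $u\in\mathbb{R}^{2n}$ put $d_t(u)=f(\hat\bx_t+u)-f(\hat\bx_t)-\bK_t\bH u$. Our stability hypothesis involves ordinary vectors only.

\begin{assumption}\label{asm}
The gain is adapted. There are $\kappa>0$ and adapted positive definite matrices $\bJ_t$, Lipschitz in $t$, such that the following holds for Wiener almost every record and almost every $t$. The norms of $\bK_t$, $\bJ_t$, $\bJ_t^{-1}$ and $\dot\bJ_t$ are at most $1/\kappa$, and
\begin{equation}\label{eq:diss}
2u^\top\bJ_td_t(u)+u^\top\dot\bJ_tu\le-\kappa|u|^2\qquad\text{for all }u\in\mathbb{R}^{2n}.
\end{equation}
\end{assumption}

\begin{proposition}\label{prp:ekf}
If $H_2=0$ and $\|\nabla^2W\|_\infty\le1/20$, then the quantum EKF with initial covariance $\hbar\mathbf{I}/2$ satisfies Assumption \ref{asm} with $\kappa=1/2$.
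\end{proposition}

\begin{proof}
The covariances of \cite{EWP} are here $\mathbf{Q}=\hbar\mathbf{I}/2$, $\mathbf{R}=\hbar\mathbf{I}$ and $\mathbf{S}=-\hbar\bH^\top/2$. Write the Riccati matrix as $\hbar\mathbf{P}_t$, and put $\mathbf{D}=\mathbf{P}-\mathbf{I}/2$ and $\mathbf{B}=\Sigma\nabla^2W(\hat\bx_t)$. The gain and the Riccati equation become
\[
\bK=\mathbf{D}\bH^\top,\qquad \dot{\mathbf{D}}=-\mathbf{D}+\mathbf{B}\mathbf{P}+\mathbf{P}\mathbf{B}^\top-\mathbf{D}\bH^\top\bH\mathbf{D},\qquad \mathbf{D}_0=0 .
\]
With $b=1/20$, the right derivative of $\|\mathbf{D}\|$ is at most $-\|\mathbf{D}\|+b+2b\|\mathbf{D}\|+2\|\mathbf{D}\|^2$. This is negative at $\|\mathbf{D}\|=2b$, so $\|\mathbf{D}\|\le2b$ at all times. Hence $2u^\top d_t(u)\le(-1+10b)|u|^2$, and we take $\bJ=\mathbf{I}$.
\end{proof}

\begin{remark}
Assumption \ref{asm} also covers unstable systems. If the linear part is detectable and $\eta$ is small, a stabilizing constant gain and its Lyapunov matrix satisfy it.
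\end{remark}

Assumption \ref{asm} is unchanged by scaling. In the lemmas below, $d_t$ refers to the scaled drift $Mf(\cdot/M)$ and the scaled estimate $\hat\bX_t$, and $u=z-\hat\bX_t$. The symbol
\[
f_0(z)=-z/2+\Sigma\nabla(H_2+w_0)(z)
\]
differs from the scaled drift by at most $C$. Its derivatives of positive order are bounded uniformly in $M$, so \eqref{eq:V} applies to it. By the drift of an operator process we mean its $dt$ coefficient in the quantum It\^o formula, including the terms that come from the filter.

We first remove the rough part of the force by a change of variables. This is an operator version of Zvonkin's device \cite{Zv}.

\begin{lemma}\label{lem:lyap}
Let $\beta\ge0$ and let Assumption \ref{asm} hold. There is a vector $\mathbf{G}$ of self adjoint operators, with $\|\mathbf{G}\|\le C$, such that the drift of
\[
V_t=(\tilde\bX_t+\mathbf{G}_t)^\top\bJ_t(\tilde\bX_t+\mathbf{G}_t)
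\]
is at most $-cV_t+C(1+g)^2$.
\end{lemma}

\begin{proof}
Let $\mathbf{b}=\Sigma\nabla(w-w_0)$ and $\mathbf{G}=\cR\mathbf{b}$. Use \eqref{eq:smooth} with $\mu_j=4^{-j}$ and with $\mu_j=2^{-j}$. By \eqref{eq:sums} and $g\le M$,
\[
\|\mathbf{G}\|\le C,\qquad \|\nabla\mathbf{G}\|+\|\cT_1\mathbf{b}\|\le C(1+g).
\]
Consequently, in operator norm,
\[
\cL(\bX+\mathbf{G})=\Op(f_0)+\cT_1\mathbf{b}+i[w-w_0,\mathbf{G}]=\Op(f_0)+O(1+g).
\]
Let $\mathbf{e}=\tilde\bX+\mathbf{G}$, and let $\mathbf{F}$ be its drift. The noise coefficients of $\mathbf{e}$ are made of $\bK$ and commutators of $\bX+\mathbf{G}$ with $a_k$ and $a_k^*$. They are therefore $O(1+g)$. For a unit vector $\psi$, inequality \eqref{eq:V} gives, in $L^2(\mathbb{R}^{2n})$,
\[
\cV\mathbf{e}\psi=u\,\cV\psi+O(1),\qquad \cV\mathbf{F}\psi=d_t(u)\,\cV\psi+O(1+g).
\]
Put $\varrho=\|u\,\cV\psi\|$. By \eqref{eq:diss} and $|d_t(u)|\le C|u|$, the expectation in $\psi$ of the drift of $V$ is at most
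\[
2\,\mathrm{Re}\langle\mathbf{e}\psi,\bJ\mathbf{F}\psi\rangle+\langle\mathbf{e}\psi,\dot\bJ\mathbf{e}\psi\rangle+C(1+g)^2
\le-\kappa\varrho^2+C(1+g)\varrho+C(1+g)^2 .
\]
Since $\langle\psi,V\psi\rangle\le C(\varrho^2+1)$, the lemma follows.
\end{proof}

When $\beta>1$, jumps are too rare to show in the second moment. In that case $g=M^{1-\beta}$, and \eqref{eq:sums} gives
\begin{equation}\label{eq:nu}
\sum_{j\ge1}\|w_j\|\le CM^{-\nu},\qquad \nu=\min(1/2,\beta-1).
\end{equation}
For a constant $\delta>0$ we split the Hamiltonian as $H=H'+h$, where
\[
H'=H_2+w_0+\wm,\qquad \wm=\sum_{2\le2^j\le\delta M}w_j .
\]
We show that the filter keeps lock under $H'$, and then that $h$ rarely changes the state.

\begin{lemma}\label{lem:exp}
Let $\beta>1$ and $\epsilon>0$, and let Assumption \ref{asm} hold. There is $\delta>0$ such that, for every $T\ge1$ and every stopping time $\sigma\le T$,
\[
\|\Pi_k\psi_\sigma'\|_2^2\le CT\hbar^\beta,
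\]
where $\Pi_k$ is the projection on $|X_k-\hat X_{k,\sigma}|\ge\epsilon M$.
\end{lemma}

\begin{proof}
Put $A=4\beta/(\epsilon\sqrt\kappa)$ and $\theta=AM^{-1}\log M$. For a unit vector $\ell\in\mathbb{R}^{2n}$ let
\[
\xi=\theta\bJ_t^{1/2}\ell,\qquad Z=\exp(\xi\cdot\tilde\bX+|\xi|^2/4).
\]
For large $M$ we have $|\xi|,|\dot\xi|\le1$. If $S$ has bounded frequencies, then
\[
i[S,Z]=Z^{1/2}\,i(S^+-S^-)\,Z^{1/2},\qquad S^\pm=S(\cdot\pm i\Sigma\xi/2).
\]
We expand $S^\pm$ in Taylor series and use Bernstein's inequalities. For $S=w_0$ the middle factor is $\xi\cdot\Sigma\nabla w_0+O(1)$. For $S=\wm$ its norm is at most $2e^{C\delta M\theta}\|\wm\|\le CM^{CA\delta-\nu}$, and we choose $\delta$ so that this is bounded. The It\^o corrections from the loss and the filter are $O(|\xi|^2)Z$. Under $H'$, the drift of $Z$ is therefore at most
\[
Z^{1/2}\Big[\xi\cdot\big(\Op(f_0)-f_0(\hat\bX)-\bK\bH\tilde\bX\big)+\dot\xi\cdot\tilde\bX+C\Big]Z^{1/2}.
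\]
A Gaussian calculation gives $|\cV Z^{1/2}\psi|^2(z-\xi/2)=e^{\xi\cdot u}|\cV\psi|^2(z)$. By \eqref{eq:V} and the Lipschitz bound on $d_t$, the expectation of this drift in $\psi$ is at most
\[
\int\big(\xi\cdot d_t(u)+\dot\xi\cdot u+C\big)e^{\xi\cdot u}\,|\cV\psi|^2\,dz .
\]

Let $\Phi$ and $\varphi(\varrho)$ be the averages over $\ell$ of $Z$ and $e^{\varrho\ell_1}$. Then $\Phi=\cV^*\varphi(\varrho)\cV$ with $\varrho=\theta(u^\top\bJ_tu)^{1/2}$. The average of $(\xi\cdot d_t(u)+\dot\xi\cdot u)e^{\xi\cdot u}$ is the time derivative of $\varphi(\varrho)$ along $\dot u=d_t(u)$. By \eqref{eq:diss} it is at most $-\frac12\kappa^2\varrho\varphi'(\varrho)$. Since $\varphi'/\varphi\to1$ at infinity, the function $C\varphi-\frac12\kappa^2\varrho\varphi'$ is bounded above. Hence the drift of $\Phi$ is at most $C$, and
\[
\E_0\langle\psi_\sigma',\Phi_\sigma\psi_\sigma'\rangle\le CT .
\]
The $k$th marginal of $|\cV\psi|^2$ is the law of $X_k$ convolved with a centred Gaussian. Thus $\Phi_\sigma\ge\frac12\varphi(\theta\sqrt\kappa\,\epsilon M)\,\Pi_k$. Finally $\varphi(\varrho)\ge ce^{\varrho/2}$, so this coefficient is at least $cM^{2\beta}$.
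\end{proof}

\begin{lemma}\label{lem:top}
Let $\beta>1$ and fix $\delta>0$. For every $T\ge1$ and every stopping time $\sigma\le T$, we have $\|\psi_\sigma-\psi_\sigma'\|_2^2\le CT\hbar^\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:sums}, $\|h\|_{(2s)}\le Cg$. Write $i[\wm,B]=\mathcal{K}B+\mathcal{K}'B$, where $\mathcal{K}B$ collects the terms $i[w_k,\Delta_jB]$ with $k\le j-4$. These terms have frequencies comparable to $2^j$. By \eqref{eq:nu} and \eqref{eq:sums},
\[
\|\mathcal{K}B\|_{(2s)}\le CM^{-\nu}\|B\|_{(2s)},\qquad
\|\mathcal{K}'B\|\le Cg\sum_j(M2^{-j})^s\|\Delta_jB\|\le Cg\|B\|_{(s)} .
\]
By \eqref{eq:smooth2}, the Neumann series for $B=(1-\mathcal{K}\cR)^{-1}h$ converges for large $M$, and $\|B\|_{(2s)}\le Cg$. Put $\Theta=-\cR B$. This operator is self adjoint, and $\|\Theta\|_{(s)}\le Cg/M^2$ because $s+2\le2s$. Moreover
\[
\cL'\Theta=B-\cT_1B-\mathcal{K}\cR B+\mathcal{K}'\Theta=h-\cT_1B+\mathcal{K}'\Theta .
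\]
Here $\|\cT_1B\|\le CgM^{-2s}\le Cg^2/M^2$. Both $\|\mathcal{K}'\Theta\|$ and $\|\Theta\|\|h\|$ are also at most $Cg^2/M^2=C\hbar^\beta$. The result follows from \eqref{eq:distance}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $s\ge3$, $\beta\ge0$ and $W\in\mathscr{W}$. Suppose that the filter \eqref{eq:filter} satisfies Assumption \ref{asm}. Then, for $0<\epsilon<1$, all small $\hbar$ and all $T\ge1$,
\[
\sup_{t\ge0}\cE_t\le C(\hbar+\hbar^\beta),\qquad \PP(\tau_\epsilon\le T)\le CT\hbar^\beta .
\]
The constant and the range of $\hbar$ depend only on $n,s,\eta,H_2,\kappa$ and $\epsilon$.
\end{theorem}

\begin{proof}
We have $\tilde\bX^\top\tilde\bX\le C(V+1)$ and $\PP(V_0)\le C$. Lemma \ref{lem:lyap} gives $\cE_t\le C(1+g)^2/M^2$, which is the first bound.

Let $\sigma=\min(\tau_\epsilon,T)$. The conditional probabilities in the definition of $\tau_\epsilon$ are continuous in time, so
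\[
\epsilon\,\PP(\tau_\epsilon\le T)\le\sum_k\|\Pi_k\psi_\sigma\|_2^2 .
\]
If $\beta\le1$, then Chebyshev's inequality and Lemma \ref{lem:lyap}, stopped at $\sigma$, bound the right side by $CT(1+g)^2/M^2\le CT\hbar^\beta$. If $\beta>1$, we use $\|\Pi_k\psi_\sigma\|_2\le\|\Pi_k\psi_\sigma'\|_2+\|\psi_\sigma-\psi_\sigma'\|_2$ with Lemmas \ref{lem:exp} and \ref{lem:top}.
\end{proof}

By Proposition \ref{prp:ekf}, when $H_2=0$ and $\eta$ is small the quantum EKF itself attains both orders of Theorem \ref{thm:lower} for every $\beta\ge0$.

\begin{remark}\label{rem:classical}
Consider the classical diffusion with the same $f,\bH,\mathbf{Q},\mathbf{R},\mathbf{S}$ and the same Gaussian initial law. Under Assumption \ref{asm}, apply It\^o's formula to $\tilde x^\top\bJ\tilde x$ and to $\exp(c\,\tilde x^\top\bJ\tilde x/\hbar)$ with $c$ small. This gives $\cE_t\le C\hbar$ and $\PP(\tau_\epsilon\le T)\le CTe^{-c'/\hbar}$, for every $r$ and every $s\ge3$. The terms $\hbar^\beta$ therefore have no classical counterpart.
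\end{remark}

\section{Application Examples}

We prove Theorem \ref{thm:lower} by constructing Hamiltonians that satisfy Lemma \ref{lem:crit}. In both examples,
\begin{equation}\label{eq:cost}
\|W\|_{\mathcal{C}^s}\le C_3\,\omega/g .
\end{equation}

\subsection{Two commuting quadratures}

Let $r=0$, so that $k\ne l$. We may exchange the roles of the two indices in $\mathscr{O}$, since Lemma \ref{lem:crit} holds for any choice of them. So suppose that $p_k,q_l\in\mathcal{I}$, and take
\[
W=2\omega\hbar\,\sin(p_k/\hbar)\cos(q_l/\hbar).
\]
No ordering convention is involved here. The function $W$ is odd in $p$, and $\|W\|_{\mathcal{C}^s}\le C\omega\hbar^{1-s}$, which is \eqref{eq:cost}.

The scaled Hamiltonian $h$ is a sum of four displacement operators with coefficients of modulus $\omega/2$. They move the vacuum to the points $q_k=\pm1$, $p_l=\pm1$ of $\mathscr{O}$, and the four resulting states are orthogonal up to $O(M^{-\infty})$. Hence $h\vac=i\omega v+O(M^{-\infty})$ with $v$ distant. All frequencies of $h$ have modulus $\sqrt2M$, so $\|h\|_{(2s+1)}\le C_1\omega$.

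\subsection{Several conjugate pairs}\label{sec:pairs}

Let $r\ge1$. Number the paired modes first and take $k=l=1$. The remaining modes stay in the vacuum, and we omit them. Let $\mathscr{O}'\subset\mathscr{O}\cap\mathbb{R}^{2r}$ be the union of a closed ball and its image under $p\mapsto-p$.

Since $|\langle\zeta|\zeta'\rangle|=e^{-|\zeta-\zeta'|^2/4}$, we can fix $L$ so that the Gram matrix of the coherent states on $L\mathbb{Z}^{2r}$ is within $1/2$ of the identity. Define the unit vector $v$ and the operator $h^\circ$ by
\[
v=\frac1{\mathcal{N}}\sum_{\zeta\in L\mathbb{Z}^{2r}\cap M\mathscr{O}'}|\zeta\rangle,\qquad
h^\circ=i\omega\big(|v\rangle\langle0|-|0\rangle\langle v|\big),
\]
where $|\zeta\rangle$ is the Weyl displacement of $\vac$. Then $\mathcal{N}\asymp M^r$, the vector $v$ is distant, and $h^\circ\vac=i\omega v+O(M^{-\infty})$. Complex conjugation maps $|q,p\rangle$ to $|q,-p\rangle$, so $v$ and $ih^\circ$ are real. Equivalently, the symbol of $h^\circ$ is odd in $p$.

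The Weyl symbol of $|\zeta\rangle\langle0|$ is
\begin{equation}\label{eq:symbol}
2^r\exp\big(-|z-\zeta/2|^2+iz^\top\Sigma\zeta\big).
\end{equation}
These Gaussians are centred on a lattice. Hence the derivatives of order $m$ of the symbol of $h^\circ$ are at most $C_m\omega M^{m-r}$, although the operator has norm about $\omega$. This gap of $M^r$ is the source of the dependence on $r$.

The Fourier transform of \eqref{eq:symbol} is a Gaussian centred at a frequency of modulus $|\zeta|\in[M/2,3M/2]$. So, up to $O(M^{-\infty})$, only a bounded number of blocks with $2^j\asymp M$ contribute to $\|h^\circ\|_{(2s+1)}$. Each has norm at most $C\|h^\circ\|$. Thus $\|h^\circ\|_{(2s+1)}\le C_1\omega/2$ for large $M$, with $C_1$ independent of $\mathscr{O}'$.

Let $\chi$ be smooth, even in $p$, supported in the open unit ball, and equal to one near $\frac12\mathscr{O}'$. Using the pointwise product of symbols, put
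\[
W(z)=M^{-2}\chi(z')\,h^\circ(Mz').
\]
The scaled symbol $h$ of $W$ differs from $h^\circ$ by $O(M^{-\infty})$ in every Sobolev norm of $\mathbb{R}^{2r}$, and hence in $\|\cdot\|_{(2s+1)}$. So $h$ satisfies the hypotheses of Lemma \ref{lem:crit}. The derivatives of $W$ of order $m$ are at most $C_m\omega M^{2m-r-2}$, and interpolation gives \eqref{eq:cost}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the appropriate example take $\omega=\min(\eta g/C_3,\sqrt{c_0}\,M)$. Then $W\in\mathscr{W}$, and $\omega\ge M^{1-2s}$ for large $M$. Lemma \ref{lem:crit} applies with $\Gamma\ge c\min(1,\hbar^\beta)$. The uncertainty relation in the conditional state gives $\cE_1\ge n\hbar$ in addition. Finally, $\tau_\epsilon\le\tau_{\epsilon_0}$ for $\epsilon\le\epsilon_0$.
\end{proof}

\subsection{One Hamiltonian that no filter can track}

\begin{theorem}\label{thm:single}
Let $H_2=0$, $3\le s<(r+1)/2$ and $\eta>0$. There are a single $W\in\mathscr{W}$, a constant $c>0$ and a sequence $\hbar_j\to0$ such that every filter has $\cE_1\ge c$ at each $\hbar_j$.
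\end{theorem}

\begin{proof}
Choose disjoint open intervals $I_j\subset(1,2)$, and consider the disjoint cones $\{q_1>0,\ |p_1|/q_1\in I_j\}$. Carry out the construction of Section \ref{sec:pairs} with $\mathscr{O}'_j$ and the support of $\chi_j$ inside the $j$th cone. Take $M=M_j$ and $\omega=\sqrt{c_0}\,M_j$, where $c_0$ does not depend on $j$. The resulting function satisfies $\|W_j\|_{\mathcal{C}^s}\le C(j)M_j^\beta$, and $\beta<0$. We may therefore choose an increasing sequence $M_j\to\infty$ inductively, with $M_0=1$, such that
\[
\|W_j\|_{\mathcal{C}^s}\le2^{-j}\eta\,M_{j-1}^{-r-3}.
\]
Then $W=\sum_jW_j$ belongs to $\mathscr{W}$ and is odd in $p$.

Fix $j$, put $M=M_j$, and let $\psi^\circ$ evolve under $h^\circ$. By the Hilbert--Schmidt bound, the terms after $W_j$ contribute $O(1/M)$ to the scaled Hamiltonian in operator norm. The cutoff $\chi_j$ contributes $O(M^{-\infty})$.

Let $B$ be the contribution of the earlier terms. Their sum is a fixed smooth function, whose support is disjoint from the compact set $\mathscr{C}=\{tz:0\le t\le1,\ z\in\mathscr{O}_j'\}$. By the calculus of symbols with disjoint supports \cite{Zw}, $B|\zeta\rangle=O(M^{-\infty})$ uniformly for $\zeta\in M\mathscr{C}$. With $U'$ the pure loss evolution, Duhamel's formula reads
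\[
\psi_t^\circ=\vac+\omega\int_0^tU'_{t,u}\big(\langle0|\psi_u^\circ\rangle\,v-\langle v|\psi_u^\circ\rangle\,\vac\big)\,du .
\]
Pure loss maps the coherent states in $v$ to multiples of coherent states centred in $M\mathscr{C}$. Hence $\|B\psi_t^\circ\|_2=O(M^{-\infty})$ for $t\le1$.

A second use of Duhamel's formula gives $\|\psi_1-\psi_1^\circ\|_2\le\sqrt{c_0}/12$, provided that $M_j$ was chosen large enough given the earlier terms. Inequality \eqref{eq:mass} for $h^\circ$ then yields $\|\Pi\psi_1\|_2\ge\sqrt{c_0}/4$. Since $W$ is odd in $p$, inequality \eqref{eq:even} still holds, and $\cE_1\ge c_0/512$.
\end{proof}

For small $\eta$, the classical EKF for this same $W$ has error $O(\hbar)$ at all times, by Proposition \ref{prp:ekf} and Remark \ref{rem:classical}.

\section{Conclusion}

For damped modes under homodyne detection with a nonlinearity in $\mathscr{W}$, the exponent $\beta=2s-r-1$ governs both the error and the loss of lock. When $\beta\ge0$, a global classical dissipation inequality can replace the operator remainder assumption of \cite{EWP}, at the price of a term $\hbar^\beta$ which no filter avoids in the worst case. When $\beta\le0$, the same inequality does not guarantee a small error. These results do not contradict \cite{EWP}, whose hypothesis is made on operators. We have not treated photon counting, or upper bounds for filters that are only locally dissipative.

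\end{document}
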